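\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The price of outliers in high-dimensional regression with serially correlated errors and predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

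\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately $s$-sparse regression coefficients can be estimated from serially correlated data when an adversary replaces a fraction $\eps$ of the $n$ responses. For a broad class of spectra, which allows long memory, seasonal singularities and nearly integrated predictors, the minimax error is that of an uncontaminated regression whose errors carry additional white noise of variance $\sigma^2n\eps^2/\{s\log(ep/s)\}$. The upper and lower bounds are non-asymptotic and differ only by a factor $\log(1/\eps)$ multiplying $\eps$. The upper bound is attained by a generalized posterior that combines a sparsity prior with a spectral filter. Under one more condition on the predictors, it persists when they are contaminated too. It follows that the rule ``clean rate plus $\eps$'', familiar from independent data, fails for time series. The cost of contamination can depend on the dimension, can vanish at a fixed $\eps$, and can exceed the sum of the clean rate and $\eps$ by a power of $n$. For nearly integrated errors the equivalent noise is no longer white, and its spectrum is identified up to logarithmic factors.
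\end{abstract}

\section{Introduction}\label{sec:intro}

Economic, environmental and engineering time series are typically both persistent and contaminated. The standard treatments of these two features are in conflict. Generalized least squares (GLS) puts most of its weight on the frequencies where the errors are weak relative to the predictors. Outliers that look harmless one at a time can be arranged to act together at exactly those frequencies. Clipping the residuals limits their effect, but it also distorts the spectrum on which GLS relies.

This paper aims to quantify that conflict. Consider the stochastic linear regression model
\begin{equation}\label{eq:model}
y_t=x_t^T\beta+\xi_t\quad(1\le t\le n),\qquad \beta\in\Theta_s=\{b\in\R^p:\|b\|_0\le s\},
\end{equation}
or $y=X\beta+\xi$, where $1\le s\le p$. The errors have spectral density $f$, and the predictors have spectral density matrix comparable to $gI_p$. An adversary who knows $\beta$ and the data then replaces $k=\eps n$ of the responses (\textit{response contamination}) or $k$ of the pairs $(x_t,y_t)$ (\textit{row contamination}). The positions are arbitrary, so isolated outliers and long patches are both allowed. Write $D=s\log(ep/s)$.

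Robust estimation for independent data, which goes back to \citet{Huber}, is by now well understood. The minimax error in Huber's model is the clean rate plus a modulus of continuity that depends on $\eps$ \citep{CGR}. In regression this gives $\sqrt{D/n}+\eps$ \citep{Gao}. Tractable estimators for adversarial responses are studied by \citet{DT} and \citet{MNW}, and filtering for contaminated covariates by \citet{PJL}. Finer rates for a randomized model of response contamination are due to \citet{DGKPX}.

For time series, the classical robustness theory concerns outlier models and influence functionals in fixed dimension \citep{Fox,Kunsch,MY}. Recent work treats subsample estimators and linear dynamical systems under contamination \citep{YS,RT}. Without contamination, frequency weighting under long memory is analyzed by \citet{RH} and sparse regression with Gaussian time series by \citet{BM}. These works do not give the minimax error of \eqref{eq:model} as a function of $f$, $g$ and $\eps$.

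The starting point here is the work of \citet{CKM}. They prove posterior consistency for a pseudo-Huber loss with short-memory Gaussian predictors, when the errors and their outliers are independent of the predictors. They close by asking for contraction rates when filtering is combined with sparsity priors, with contamination of both errors and covariates in view. Behind this lies the question of what the best possible rate is.

The \textit{first key contribution} is an answer to that question. Let $\sigma^2$ be the error variance. Up to a factor $\log(1/\eps)$, the adversary is exactly as harmful as \textit{additional white noise of variance}
\begin{equation}\label{eq:nu}
\nu=\sigma^2n\eps^2/D .
\end{equation}
The minimax error is then the root of an explicit equation in $g/(f+\nu)$ (Theorems \ref{thm:lower} and \ref{thm:upper}). For independent data the root is of order $\sqrt{D/n}+\eps$, but in general it has no such additive form. For example, there is a pair of stationary and invertible fractional processes for which it has order
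\[
(D/n)^{5/8}+\eps+(D/n)^{1/4}\eps^{1/2}.
\]
The first term is the clean rate and the second is the large-sample bias. The third dominates both when $(D/n)^{3/4}\ll\eps\ll(D/n)^{1/2}$.

The \textit{second key contribution} is a filtered generalized posterior that contracts at this rate. For predictors whose values cannot be interpolated almost exactly from the rest of the series, it does so under row contamination as well. The \textit{third} is the corresponding result for nearly integrated errors (Theorem \ref{thm:unit}). For AR(1) errors with a root near one, the equivalent noise has spectrum proportional to $\sqrt f$.

Section \ref{sec:method} describes the procedure and Section \ref{sec:theory} states the guarantees. Section \ref{sec:frac} evaluates them for fractionally integrated series. Proofs are given in the Supplement.

\medskip\noindent
\textbf{Notation:} The symbol $\int$ denotes the average over the circle $[-\pi,\pi)$, so that $\sigma^2=\int f$. Put $\sigma_x^2=\int g$ and $\ell=\log(1/\eps)$. For a spectral density $w$, the $n\times n$ covariance matrix is $T(w)$. For a finitely supported sequence $a$, let $\hat a(\omega)=\sum_ta_te^{-it\omega}$ and $\|a\|_w^2=\int|\hat a|^2w$. Thus $\|a\|_w^2=a^*T(w)a$ for $a\in\mathbb C^n$. The circle is divided into $4n$ equal bins $I_j$ with centers $\omega_j=\pi j/(2n)$, $j\in\mathbb Z/4n\mathbb Z$. The average of $w$ on $I_j$ is $w_j$, and $|j|$ is the cyclic distance from $0$. Finally, $\|\cdot\|$ is the Euclidean norm and $\|a\|_\star=\max_{|S|\le4k}\|a_S\|$.

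\section{Filtered spectral regression}\label{sec:method}

The following coupling describes what an adversary can conceal (proof in Supplement \ref{sec:tools}). It is a blockwise maximal coupling of the kind used for Hamming transport distances \citep{Marton}.

\begin{proposition}\label{prop:hide}
Let $\xi\sim N(0,T(f))$, and let $a\in\R^n$ be the restriction of a finite sum $\sum_i\psi_i$ of finitely supported sequences. There is a coupling with $\xi'\sim N(0,T(f))$ such that
\[
E\|a+\xi-\xi'\|_0\le\sum_i\|\psi_i\|_0\,\|\psi_i\|_{1/f}.
\]
In particular, the right side can be taken to be $\|a\|_1(\int1/f)^{1/2}$.
\end{proposition}

If $\int1/f\asymp\sigma^{-2}$, then $k$ replacements conceal every shift of length about $\sigma\eps\sqrt n$. When there are $e^D$ hypotheses to choose from, white noise of variance $\nu$ conceals shifts of length about $\sqrt{\nu D}$. Equating these lengths suggests \eqref{eq:nu}. Accordingly, define
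\begin{equation}\label{eq:J}
r_j=\frac{\delta^2g_j}{f_j+\nu},\qquad \cJ(\delta)=\sum_j\min(1,r_j).
\end{equation}
For $D\le n$, the \textit{critical radius} $\delta_*(\eps)$ is the unique solution of $\cJ(\delta)=D$, with $\nu$ as in \eqref{eq:nu}. Note that $\delta_*(\eps)\le\delta_*(t\eps)\le t\delta_*(\eps)$ for $t\ge1$.

\subsection{Specification of the filter and the posterior}\label{sec:filter}

The procedure uses constants $L,c_1,C_1$ fixed in Supplement \ref{sec:upper}. Take $\nu=\sigma^2n\eps^2\ell^2/D$, and let $\delta$ solve $\cJ(\delta)=J:=LD$. Put $\gamma=\delta^2g$ and $\tau=7\sqrt{k\ell}$. Fix a smooth window $\chi\ge0$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. Let $\Phi$ be the $n\times4n$ matrix with columns
\begin{equation}\label{eq:atoms}
\varphi_j(t)=n^{-1/2}\chi(t/n)e^{it\omega_j},
\end{equation}
and set
\[
H=\Phi\diag(h_j)\Phi^*,\qquad h_j=(f_j+\gamma_j+\nu)^{-1}.
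\]
Since $h_j=h_{-j}$, the matrix $H$ is real and positive semidefinite. It is a tapered GLS weight matrix for the inflated spectrum $f+\gamma+\nu$.

Let $U$ be the set of $2s$-sparse unit vectors. A residual vector $e$ \textit{passes the filter} if
\begin{equation}\label{eq:filter}
\|e\|_\star\le\sigma\tau,\qquad \|He\|_\gamma\le C_1\sqrt J,\qquad \sup_{\theta\in U}|\ip{\delta X\theta}{He}|\le c_1J/5 .
\end{equation}
The first check excludes gross outliers. The second limits the residual energy at the informative frequencies, which controls patches. The third requires the weighted normal equations to hold approximately.

Let $\cC$ be the set of $b\in\Theta_s$ whose observed residual vector passes the filter after at most $k$ of its entries have been changed. Under row contamination one may change $k$ whole rows, and the filter contains the additional checks \eqref{eq:design} and \eqref{eq:rowcheck} of the Supplement. Searching for a well-behaved data set close to the observed one is the resilience approach of \citet{SCV}.

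Let $\Pi$ be a spike-and-slab prior on $\Theta_s$ that gives positive probability to every support and has a positive slab density. The \textit{filtered posterior} is $\Pi(\cdot\mid\cC)$. It is the generalized posterior \citep{BHW} for the loss that is zero on $\cC$ and infinite elsewhere.

\subsection{Computation}\label{sec:comp}

Finding a point of $\cC$ is in general a combinatorial problem. There is a convex alternative for response contamination when $s=p$ and
\begin{equation}\label{eq:lev}
\sup_{\theta\in U}\|\delta X\theta\|_\star\le\sigma\tau ,
\end{equation}
which holds, for instance, if $\delta\max_t\|x_t\|\le\sigma$. With $\tilde y$ the observed response, minimize $\|o\|_1$ over $(b,o)$ subject to $\tilde y-Xb-o$ satisfying \eqref{eq:filter}. Supplement \ref{sec:upper} shows that the solution is within $\delta$ of $\beta$ with high probability.

\section{Theoretical guarantees}\label{sec:theory}

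The assumptions involve a single constant $A\ge1$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $A$. The spectra may change with $n$.

\medskip\noindent
$\bullet$ \textbf{Assumption A1} - For every arc $I$, $\avg_I(f)\,\avg_I(1/f)\le A$.

\smallskip\noindent
$\bullet$ \textbf{Assumption A2} - The predictors form a centered stationary Gaussian sequence whose spectral density matrix lies between $gI_p$ and $AgI_p$. For every cyclic interval $I$ of indices,
\begin{equation}\label{eq:mod}
\avg_{j\in I}\big(g_j^{1/A}\big)\,\avg_{j\in I}\big(g_j^{-1/A}\big)\le A .
\end{equation}

\noindent
$\bullet$ \textbf{Assumption A3} - The errors are independent of the predictors, and $Ee^{\ip a\xi}\le e^{\|a\|_f^2/2}$ for all $a\in\R^n$.

\smallskip\noindent
$\bullet$ \textbf{Assumption A4} (for row contamination only) - $\int g\int1/g\le A$.

\medskip\noindent
Assumption A1 is Muckenhoupt's condition. It says that the past and the future of the errors are at a positive angle \citep{HMW}. The following settings satisfy the assumptions.
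\begin{itemize}
\item A1 holds for stationary invertible ARMA spectra. It also holds for their fractional and seasonal versions with memory parameters in $(-1/2,1/2)$. Any such $g$ satisfies \eqref{eq:mod} and A4.
\item Condition \eqref{eq:mod} holds for $g=\prod_{i\le m}|1-z_ie^{i\omega}|^{-2d_i}$ with arbitrary real $d_i$, uniformly over $|z_i|\le1-1/n$. This includes nearly integrated predictors of any order.
\item A3 holds for centered Gaussian errors with spectral density at most $f$. Up to a constant factor in $f$, it holds for linear processes with independent centered sub-Gaussian innovations.
\end{itemize}

\subsection{Minimax rate for stationary errors}

\begin{theorem}[\em Lower bound]\label{thm:lower}
Suppose that A1 and A2 hold, that $\xi\sim N(0,T(f))$ is independent of $X$, and that $D\le n$. For every $0\le k\le n$ and every estimator $\hat\beta$, there are $\beta\in\Theta_s$ and an adversary changing at most $k$ responses such that
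\[
P\big(\|\hat\beta-\beta\|\ge c\,\delta_*(\eps)\big)\ge1/4 .
\]
\end{theorem}

\begin{theorem}[\em Contraction of the filtered posterior]\label{thm:upper}
Suppose that A1--A3 hold, that $D\le cn$ and that $1\le k\le cn$. For every $\beta\in\Theta_s$, the following holds with probability at least $1-\eps-e^{-3D}$, simultaneously for all response contaminations:
\[
\beta\in\cC,\qquad\Pi(\cC)>0,\qquad\sup_{b\in\cC}\|b-\beta\|\le C\,\delta_*\big(\eps\log(1/\eps)\big).
\]
If A4 also holds, the same is true for row contamination.
\end{theorem}

Thus $\cC$ is a confidence set, and it carries the entire posterior. The two theorems hold for each pair $(f,g)$ separately, and not only for the worst pair in a class. When $k=0$, the same proof with the first check omitted gives the radius $C\delta_*(0)$. Hence $\delta_*(\eps)$ is the clean minimax rate for the error spectrum $f+\nu$.

\begin{remark}
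For $f=g=1$, the upper bound is $C\{\sqrt{D/n}+\eps\log(1/\eps)\}$. In this case the logarithm is not needed in Huber's model with Gaussian errors \citep{Gao}, and no claim is made that it is necessary in general. The results of \citet{CKM} concern a different regime. They allow heavy-tailed errors, but neither adversarial outliers nor long-memory predictors.
\end{remark}

\begin{remark}
It is known that a bias confined to a convex set can act like additional variance when a single functional is estimated \citep{Donoho,AK}. Here the contamination is unbounded, non-convex and dependent on the data, and the equivalent variance is inversely proportional to the dimension $D$.
\end{remark}

\subsection{Minimax rate for nearly integrated errors}

The constant in A1 diverges as the errors approach a unit root, and the answer then changes. Let
\begin{equation}\label{eq:unit}
f=u^{-2d},\qquad u(\omega)=|1-\phi e^{i\omega}|,\qquad 0\le\phi\le1-1/n,\qquad 1/2<d<3/2 .
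\end{equation}
Define $\delta_\dagger(\eps)$ as the solution of $\cJ(\delta)=D$ when $r_j$ in \eqref{eq:J} is replaced by
\begin{equation}\label{eq:runit}
r_j=\frac{\delta^2g_j}{f_j+\nu u_j^{1-2d}},\qquad\nu=n\eps^2/D .
\end{equation}

\begin{theorem}[\em Minimax rate near a unit root]\label{thm:unit}
Consider response contamination, with A1 replaced by \eqref{eq:unit} and $n\ge4$. Then Theorem \ref{thm:lower} holds with the radius $c\,\delta_\dagger(\eps/\sqrt{\log n})$. If $\eps\log^2n\le c$, then Theorem \ref{thm:upper} holds with the radius $C\delta_\dagger(\eps\log^2n)$, for the filter of Supplement \ref{sec:unit}. The constants depend on $A$ and $d$, but not on $\phi$.
\end{theorem}

For AR(1) errors, $d=1$ and the equivalent noise has spectrum $\nu\sqrt f$. Its excess at low frequencies comes from smooth patches of outliers, which resemble excursions of the error process.

\section{An application to fractionally integrated series}\label{sec:frac}

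Let $f=|1-e^{i\omega}|^{-2d}$ with $|d|<1/2$. Let $g=|1-(1-1/n)e^{i\omega}|^{-2d_x}$ with $d_x\in\R$. If $|d_x|<1/2$, one may equally take $g=|1-e^{i\omega}|^{-2d_x}$. Write $\lambda=D/n$ and $\Delta=d_x-d$.

\begin{corollary}\label{cor:frac}
Suppose that $\lambda\le c$ and that neither $d_x$ nor $\Delta$ equals $1/2$. With constants depending on $d$ and $d_x$,
\[
\delta_*(\eps)\asymp\lambda^{\max(1/2,\,\Delta)}+\eps\,\lambda^{\max(0,\,d_x-1/2)}+\lambda^{\kappa/2}\eps^{1-\kappa},\qquad\kappa=\frac{d_x-1/2}{d}.
\]
The last term is present only when $1/2$ lies between $d_x$ and $\Delta$. If instead $f$ is given by \eqref{eq:unit} with $\phi=1-1/n$, then
\[
\delta_\dagger(\eps)\asymp
\begin{cases}
\sqrt\lambda+\eps,&\Delta<0,\\
\sqrt\lambda+\lambda^\Delta\eps^{1-2\Delta},&0<\Delta<1/2,\\
\lambda^\Delta,&\Delta>1/2.
\end{cases}
\]
\end{corollary}

Three consequences follow, each up to the logarithmic factors in Section \ref{sec:theory}.

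\medskip\noindent
\textbf{Cointegration.} For short-memory errors and nearly integrated predictors ($d=0$, $d_x=1$), the rate is $\lambda+\eps\sqrt\lambda$. Estimation remains consistent under a fixed small fraction of adversarial responses. The clean rate $\lambda$ is lost once $k$ exceeds $\sqrt{nD}$.

\medskip\noindent
\textbf{Failure of additivity.} The pair $(d,d_x)=(-1/4,3/8)$ gives the example of Section \ref{sec:intro}. At $\eps=\lambda^{5/8}$, the clean rate and the bias are both $\lambda^{5/8}$, while every estimator has error at least of order $\lambda^{9/16}$. A mixed term also occurs when both series have positive memory. For $(d,d_x)=(0.4,0.7)$, the term $\lambda^{1/4}\eps^{1/2}$ dominates whenever $\lambda^{1/2}\ll\eps\ll\lambda^{1/10}$.

\medskip\noindent
\textbf{Prewhitening.} When $d=1$, one can quasi-difference the data and treat the $2k$ affected values as arbitrary outliers. This is the model with memory parameters $(0,\Delta)$. For $0<\Delta<1/2$, the best guarantee in that model is $\sqrt\lambda+\eps$. The true rate is $\sqrt\lambda+\lambda^\Delta\eps^{1-2\Delta}$, which is polynomially smaller when $\eps$ is polynomially larger than $\sqrt\lambda$.

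\section{Concluding Remarks}

Under serial correlation, outliers are best measured as an addition to the error spectrum. This rule determines the minimax error and shows which frequencies a robust method can still use.

Several questions remain open. The logarithmic gaps in $\eps$ are not closed. The filter takes $f$, $g$, $s$ and $k$ as known, and its constants are not calibrated for practical use. A tractable algorithm is given only under \eqref{eq:lev}. Row contamination of nearly integrated predictors and non-invertible errors are not covered.

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
\Large Supplement
\end{center}

\section{Technical developments for Section \ref{sec:method}}\label{sec:tools}

Let $a^\circ$ be the restriction of a finitely supported sequence $a$ to $\{1,\dots,n\}$. Parseval's identity and the Cauchy--Schwarz inequality give
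\begin{equation}\label{eq:dual}
(a^\circ)^*T(w)^{-1}a^\circ=\sup_{v\in\mathbb C^n}\frac{|\ip va|^2}{\|v\|_w^2}\le\|a\|_{1/w}^2 .
\end{equation}

\noindent\textbf{Proof of Proposition \ref{prop:hide}.}
For any $m$, the laws $N(m,T(f))$ and $N(m+\psi_i^\circ,T(f))$ have the same marginal outside the support of $\psi_i$. Their total variation distance is at most $\|\psi_i\|_{1/f}$, by \eqref{eq:dual}. Keep the outside coordinates equal, and couple the conditional laws of the other coordinates maximally. The expected number of disagreements is then at most $\|\psi_i\|_0\|\psi_i\|_{1/f}$. Compose these couplings along the partial sums of $\sum_i\psi_i$. For the last assertion, split $a$ into its coordinates. \hfill$\Box$

\medskip
Call a positive sequence $(b_j)$ \textit{moderate} if it satisfies \eqref{eq:mod} with some constant depending only on $A$. By Jensen's inequality, that constant may always be increased. Sums, products and reciprocals of moderate sequences are moderate. For products this is the Cauchy--Schwarz inequality, and for sums it follows from $\max(b,b')^t\le(b+b')^t\le b^t+b'^t$ for $0<t\le1$. Applying the definition to the shortest interval containing $j$ and $l$ shows that
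\begin{equation}\label{eq:temp}
b_l\le C(1+|j-l|)^Cb_j .
\end{equation}
Under A1 the sequence $(f_j)$ is moderate, because $1/f_j\le(1/f)_j$. Therefore $(r_j)$ is moderate, uniformly in $\delta$ and $\nu$.

\begin{lemma}\label{lem:growth}
If $(r_j)$ is moderate and $\cJ(\delta)\le2n$, then for every $R\ge1$,
\[
\log(1+R^2)\,\cJ(\delta/R)\le\sum_j\log(1+r_j)\le C\cJ(\delta).
\]
\end{lemma}

\begin{proof}
The first inequality follows from $\log(1+R^2r)\ge\min(1,r)\log(1+R^2)$.

For the second, let $F=\{j:r_j>1\}$, which contains at most half of all indices. From each $j\in F$, extend an interval to the right until exactly half of its points lie in $F$. A minimal subfamily covering $F$ has overlap at most two, so its total length is at most $4|F|$. Let $t>0$ be the exponent in the definition of moderateness. On each of these intervals, $\avg r_j^{-t}\ge1/2$. Hence $\avg r_j^t\le C$, and so $\avg\log(1+r_j)\le C$. Thus $F$ contributes at most $C|F|$ to the sum. Outside $F$, use $\log(1+r_j)\le r_j$.
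\end{proof}

In particular, multiplying the right side of $\cJ(\delta)=D$ by a constant changes the solution by at most a constant factor, as long as that side stays at most $2n$.

Define the $n\times4n$ matrix $\Psi$ in the same way as $\Phi$, but with a window that is supported in $(-1,2)$ and equals one on $[0,1]$.

\begin{lemma}\label{lem:frame}
Suppose that $w_j\le b_j$ for all $j$, where $(b_j)$ is moderate. Then
\begin{gather}
\Phi^*T(w)\Phi\preceq C\diag(b_j),\qquad(\Phi^*T(w)\Phi)_{jj}\ge cw_j,\label{eq:inner}\\
T(w)\preceq C\Psi\diag(b_j)\Psi^*,\qquad\Psi^*T(1/w)^{-1}\Psi\preceq C\diag(b_j).\label{eq:outer}
\end{gather}
The last inequality assumes that $1/w$ is integrable.
\end{lemma}

\begin{proof}
For either window, regard \eqref{eq:atoms} as a sequence on $\mathbb Z$. By Poisson summation, $|\hat\varphi_j|\le C_m\sqrt n(1+|j-l|)^{-m}$ on $I_l$, for every $m$. For $m\ge2$, the Cauchy--Schwarz inequality then gives
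\[
\Big|\sum_ja_j\hat\varphi_j\Big|^2\le C_m'n\sum_j|a_j|^2(1+|j-l|)^{-m}\quad\text{on }I_l .
\]
Integrate against $w$, use \eqref{eq:temp}, and take $m$ large. This yields
\begin{equation}\label{eq:synth}
\Big\|\sum_ja_j\varphi_j\Big\|_w^2\le C\sum_jb_j|a_j|^2 ,
\end{equation}
which proves the first inequality. The second holds because the phases $t(\omega-\omega_j)$ lie in $[-\pi/4,\pi/4]$ for $1\le t\le n$ and $\omega\in I_j$, so that $|\hat\varphi_j|\ge c\sqrt n$ on $I_j$.

Now use the larger window, whose support has length less than $4n$. Let $(z_t)$ be stationary with spectral density $w$, and put $a_j=\sum_{t\in\mathbb Z}z_t\overline{\varphi_j(t)}$. Fourier inversion gives $(z_1,\dots,z_n)^T=\Psi a/4$. By \eqref{eq:synth}, the covariance of $a$ is at most $C\diag(b_j)$. This proves the third inequality. The fourth follows from \eqref{eq:dual} and \eqref{eq:synth}.
\end{proof}

\begin{lemma}\label{lem:top}
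Let $1\le k\le n/4$. Suppose that each coordinate of $a\in\R^n$ is sub-Gaussian with variance proxy $\varsigma^2$. Then $E\|a\|_\star\le\varsigma\tau$ and $P(\|a\|_\star\ge\varsigma\tau)\le\eps^2$.
\end{lemma}

\begin{proof}
By convexity, $\exp\{\|a\|_\star^2/(16k\varsigma^2)\}\le(4k)^{-1}\sum_t\exp\{a_t^2/(4\varsigma^2)\}$. The right side has mean at most $1/\eps$. Apply Jensen's and Markov's inequalities.
\end{proof}

\section{Proofs of the results in Sections \ref{sec:theory} and \ref{sec:frac}}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The signal is split into three parts. One is concealed by the adversary, one is small relative to the errors, and one is a function of an observation with error spectrum $f+\nu$.

Take $\nu$ as in \eqref{eq:nu} and $\delta=\delta_*(\eps)/R$, where $R$ is a large constant. Put
\[
\Sigma=T(f),\qquad N=\Sigma+\nu I,\qquad\Gamma=A\delta^2T(g),\qquad\cL=\log\det(I+N^{-1}\Gamma).
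\]
By A1, the bin averages of $1/(f+\nu)$ are at most $\min(A/f_j,1/\nu)\le2A/(f_j+\nu)$. Apply the two inequalities in \eqref{eq:outer} to $g$ and to $1/(f+\nu)$, respectively. Sylvester's determinant identity and Lemma \ref{lem:growth} give
\begin{equation}\label{eq:logdet}
\cL\le\sum_j\log(1+Cr_j)\le C\cJ(\delta)\le CD/\log(1+R^2).
\end{equation}

There are $M\ge16$ points $\theta_i\in\Theta_s$ in the unit ball, with mutual distances at least $c_0$ and $\log M\ge c_0D$, for an absolute constant $c_0>0$. This is the sparse Varshamov--Gilbert bound. When $D$ is bounded, sixteen points on a segment suffice. Let $V$ be uniform on $\{1,\dots,M\}$, and put $\beta=\delta\theta_V$ and $v=X\beta$. By A2, $Evv^T\preceq\Gamma$.

Draw $\zeta\sim N(0,N)$ independently, and define
\[
z=v+\zeta,\qquad\hat v=\Gamma(\Gamma+N)^{-1}z,\qquad q=v-\hat v,\qquad a=\nu N^{-1}q,\qquad b=\Sigma N^{-1}q .
\]
Then $v=\hat v+a+b$. Since $Eqq^T\preceq N(\Gamma+N)^{-1}\Gamma$, we have
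\begin{equation}\label{eq:split}
\nu E\|N^{-1}q\|^2+E\,b^T\Sigma^{-1}b=E\,q^TN^{-1}q\le\tr\{\Gamma(\Gamma+N)^{-1}\}\le\cL .
\end{equation}
In particular, $E\|a\|_1\le\sqrt{n\nu\cL}$.

Apply Proposition \ref{prop:hide} to $a$, conditionally on $(V,X,\zeta)$, and set $y^*=\hat v+b+\xi'$. Here $\xi'\sim N(0,\Sigma)$ is independent of $(V,X,\zeta)$. Since $\int1/f\le A/\sigma^2$,
\[
E\|y-y^*\|_0\le\sqrt{An\nu\cL}/\sigma=k\sqrt{A\cL/D}.
\]
The adversary reports $y^*$ if this requires at most $k$ changes, and reports $y$ otherwise. By \eqref{eq:logdet}, the second case has probability at most $1/4$ when $R$ is large.

It remains to bound the information in $y^*$. Comparing the law of $z$ given $(V,X)$ with $N(0,N+\Gamma)$ shows that the mutual information $I(V;z\mid X)$ is at most $\cL/2$. Comparing the law of $y^*$ given $(V,X,z)$ with $N(\hat v,\Sigma)$ and using \eqref{eq:split} shows that $I(V;y^*\mid X,z)\le\cL/2$. Therefore
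\[
I(V;X,y^*)\le\cL\le\tfrac14\log M
\]
for large $R$. By Fano's inequality, any estimator applied to $(X,y^*)$ has error at least $c_0\delta/2$ with probability at least $1/2$. Subtracting $1/4$ and choosing the worst value of $V$ proves the theorem. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Use the notation of Section \ref{sec:filter}. Constants are chosen in the following order. First come $c_1$, $C_1$ and the mesh of a net, which depend only on $A$. Then come a small $\eta\in(0,1)$, a large $R$ and a large $L$. Finally, $D/n$ and $\eps$ are taken so small that $J\le n$, $4k\le n$ and $L(D/n+\eps^2\ell^2)$ is small. In Steps 1--4, the constants $c,C$ do not depend on $\eta$, $R$ or $L$.

By Lemma \ref{lem:growth}, $\delta$ is at most a constant multiple of $\delta_*(\eps\ell)$. It therefore suffices to prove the theorem with radius $\delta$. Write $\cE=\eta J$ and $z_\theta=\delta X\theta$. For $\theta\in U$, the vector $z_\theta$ is Gaussian with covariance between $T(\gamma)$ and $AT(\gamma)$.

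\medskip\noindent
\textbf{Step 1: the weights.}
Clearly $\sum_jh_j\gamma_j\asymp J$. For row contamination only, reset $h_j=0$ whenever $f_j/\sigma^2>16Ag_j/\sigma_x^2$. We claim that, under A4,
\begin{equation}\label{eq:rowfacts}
\sum_jh_j\gamma_j\asymp J\quad\text{still holds, and}\quad\delta\sigma_x\le\sigma .
\end{equation}
To see this, rescale so that $\sigma=\sigma_x=1$. By Markov's inequality, at least $2n$ bins have $f_j\le4$ and $g_j\ge1/(4A)$. These bins are retained, and they have $r_j\ge c\delta^2/(1+\nu)$. Since $J\le n$, this lower bound is less than one. Their contribution to $J$ is therefore at least $cn\delta^2/(1+\nu)$, which gives $\delta^2\le CL(D/n+\eps^2\ell^2)\le1$. A discarded bin has $r_j\le\delta^2g_j/(g_j+\nu)$. By concavity, the discarded bins contribute at most $4n\delta^2/(1+\nu)$. This proves \eqref{eq:rowfacts}.

In both contamination models, \eqref{eq:inner} gives $HT(w)H\preceq C\Phi\diag(h_j^2w_j)\Phi^*$ for $w=f$ and $w=\gamma$. Another application of \eqref{eq:inner} yields the following facts.
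\begin{itemize}
\item[(i)] $T(\gamma)^{1/2}HT(\gamma)^{1/2}$ has trace $\asymp J$ and operator norm at most $C$.
\item[(ii)] $T(f+\gamma)^{1/2}HT(\gamma)HT(f+\gamma)^{1/2}$ has trace at most $CJ$ and operator norm at most $C$.
\end{itemize}
Moreover, $(HT(w)H)_{tt}\le Cn^{-1}\sum_jh_j^2w_j$, and $\sum_jh_j^2\gamma_j\le J/\nu$. Since $\sigma\tau^2=49\sqrt{n\nu D}$, Lemma \ref{lem:top} gives
\begin{equation}\label{eq:key}
\sigma\tau\,E\|Hz_\theta\|_\star\le C\sqrt{DJ}.
\end{equation}
For row contamination, the retained bins satisfy $\delta^2\sigma_x^2f_j\le16A\sigma^2\gamma_j$. Hence, by A3 and Lemma \ref{lem:top}, with probability at least $1-\eps^2$,
\begin{equation}\label{eq:key2}
\delta\sigma_x\tau\,\|H\xi\|_\star\le C\sqrt{DJ}.
\end{equation}

\medskip\noindent
\textbf{Step 2: a deterministic cover of the possible signals.}
Some of the vectors $z_\theta$ may have very large entries, and the adversary can imitate these. This step shows that there are few such patterns. Let $\zeta\sim N(0,AT(\gamma))$. We first find $\rho\le CR\sigma\tau$ with
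\begin{equation}\label{eq:ball}
P(\|\zeta\|_\star\le\rho)\ge e^{-\cE}.
\end{equation}
For row contamination, take $\rho=\sqrt A\,\delta\sigma_x\tau$ and use Lemma \ref{lem:top} and \eqref{eq:rowfacts}.

For response contamination, \eqref{eq:outer} and Anderson's inequality allow us to replace $\zeta$ in \eqref{eq:ball} by
\[
\zeta'=\sum_j\sqrt{C\gamma_j}\,(Z_j\operatorname{Re}\Psi_j+Z_j'\operatorname{Im}\Psi_j).
\]
Here $\Psi_j$ are the columns of $\Psi$, and $Z_j,Z_j'$ are independent standard normal variables. Let $Q$ be the law under which $Z_j$ and $Z_j'$ have variance $q_j=\min(1,R^2/r_j)$ instead. Then $dP/dQ\ge\prod_jq_j$. Lemma \ref{lem:growth}, applied at $\delta/R$ and at $\delta$, gives
\[
-\sum_j\log q_j\le\sum_j\log(1+r_j/R^2)\le CJ/\log(1+R^2)\le\cE/2
\]
for large $R$. Under $Q$, each coordinate of $\zeta'$ has variance at most
\begin{equation}\label{eq:Qvar}
\frac Cn\sum_j\gamma_jq_j\le\frac{CR^2}n\sum_j\{f_j+\nu\min(1,r_j)\}\le CR^2\sigma^2(1+L\eps^2\ell^2)\le CR^2\sigma^2 .
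\end{equation}
By Lemma \ref{lem:top}, $Q(\|\zeta'\|_\star\le CR\sigma\tau)\ge1/2\ge e^{-\cE/2}$. This proves \eqref{eq:ball}.

Next comes the entropy argument of \citet{KL}. The Gaussian inequalities used in it can be found in \citet{Ledoux}. Let $\mathbb H=\{w:w^T(AT(\gamma))^{-1}w\le1\}$. Let $\cW$ be a maximal subset of $4\sqrt{2\cE}\,\mathbb H$ whose points have $\star$-distances greater than $2\rho$. The balls of radius $\rho$ about these points are disjoint. By the Cameron--Martin formula and \eqref{eq:ball}, each contains $\zeta$ with probability at least $e^{-17\cE}$. Hence
\[
|\cW|\le e^{17\cE}.
\]
Put $\mathcal Z=\{a:\|a\|_\star\le\rho\}+2\sqrt{2\cE}\,\mathbb H$. Every point of $2\mathcal Z$ is within $\star$-distance $4\rho$ of $\cW$. By Anderson's inequality, \eqref{eq:ball} also holds for each $z_\theta$. The Gaussian isoperimetric inequality then gives
\begin{equation}\label{eq:iso}
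P(z_\theta\notin\mathcal Z)\le e^{-\cE}\qquad(\theta\in U).
\end{equation}

\medskip\noindent
\textbf{Step 3: the clean data pass all checks.}
Define the deterministic sets
\begin{align*}
\cO_1&=\{o:\ \|o\|_0\le2k,\ \|Ho\|_\gamma\le3C_1\sqrt J,\ \dist_\star(o,\cW)\le4\rho+2\sigma\tau\},\\
\cO_2&=\{o:\ \|o\|_0\le2k,\ \|Ho\|_f\le2C_1\sqrt J,\ \dist_\star(o,\cW-\cW)\le8\rho\}.
\end{align*}
The \textit{design checks} require that, for every $\theta\in U$,
\begin{equation}\label{eq:design}
\begin{gathered}
\ip{Hz_\theta}{z_\theta}\ge c_1J,\qquad\|Hz_\theta\|_{f+\gamma}\le C_1\sqrt J,\\
\dist_\star(z_\theta,\cW)\le4\rho,\qquad\sup_{o\in\cO_1}|\ip{Hz_\theta}o|\le c_1J/5 .
\end{gathered}
\end{equation}
For row contamination, the residual $e$ must also satisfy
\begin{equation}\label{eq:rowcheck}
\sup_{o\in\cO_2}|\ip{He}o|\le c_1J/5 .
\end{equation}
In that case, $b\in\cC$ means that some $(X',y')$ differs from the observed data in at most $k$ rows, and that $(X',y'-X'b)$ satisfies \eqref{eq:filter}, \eqref{eq:design} and \eqref{eq:rowcheck}. We show that $(X,\xi)$ passes all of these checks.

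Let $\cN\subset U$ be the union, over all supports, of nets with a small constant mesh $\eta_0\le1/2$. Then $\log|\cN|\le CD$. For any seminorm $F$, we have $\sup_UF(z_\theta)\le2\max_{\cN}F(z_\theta)$. Choose $L$ so large that $20|\cN|e^{-\cE}\le e^{-3D}$. If $F(z)=\sup_{a\in\mathcal A}|\ip az|$, Gaussian concentration gives
\begin{equation}\label{eq:conc}
|F(z_\theta)-EF(z_\theta)|\le\sqrt{2A\cE}\,\sup_{a\in\mathcal A}\|a\|_\gamma\quad\text{for all }\theta\in\cN,
\end{equation}
except with probability $2|\cN|e^{-\cE}$.

Apply \eqref{eq:conc} to $F(z)=\|Hz\|_{f+\gamma}$. By (ii), the second design check holds for large $C_1$. Next apply it to $F(z)=\|H^{1/2}z\|$. By (i), $F(z_\theta)$ has mean square $\asymp J$ and variance at most $C$. Hence $F(z_\theta)\asymp\sqrt J$ on $\cN$ when $\eta$ is small and $L$ is large. For small $\eta_0$ this extends to $U$, which gives the first check and fixes $c_1$. The third check follows from \eqref{eq:iso}, with $F$ the gauge of $\mathcal Z$.

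For the fourth check, select for each $w\in\cW$ one point $o_w\in\cO_1$ within $\star$-distance $4\rho+2\sigma\tau$ of $w$, if there is one. Every $o\in\cO_1$ differs from some $o_w$ by a $4k$-sparse vector. The Euclidean norm of this vector equals its $\star$-norm, which is at most $CR\sigma\tau$. Thus
\[
F(z):=\sup_{o\in\cO_1}|\ip{Hz}o|\le\max_w|\ip z{Ho_w}|+CR\sigma\tau\|Hz\|_\star .
\]
The bound on $|\cW|$ and \eqref{eq:key} give $EF(z_\theta)\le C\sqrt{\cE J}+CR\sqrt{DJ}$. Since $\|Ho\|_\gamma\le C\sqrt J$ on $\cO_1$, \eqref{eq:conc} yields
\begin{equation}\label{eq:small}
\sup_{\theta\in U}F(z_\theta)\le C\big(\sqrt\eta+R/\sqrt L\big)J<c_1J/5 .
\end{equation}

Now consider the errors. By Lemma \ref{lem:top}, $\|\xi\|_\star<\sigma\tau$ except with probability $\eps^2$. Under A3, the inequality of \citet{HKZ} states that
\[
P\big(\|B\xi\|^2>2\tr K+3t\|K\|_{\rm op}\big)\le e^{-t},\qquad K=BT(f)B^T .
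\]
Take $B=T(\gamma)^{1/2}H$ and $t=\cE$, and use (ii). This gives $\|H\xi\|_\gamma<C_1\sqrt J$ except with probability $e^{-\cE}$. Conditionally on such a $\xi$, \eqref{eq:conc} gives
\[
\sup_{\theta\in U}|\ip{z_\theta}{H\xi}|\le C\sqrt{\cE J}<c_1J/5 .
\]

For \eqref{eq:rowcheck}, select at most $e^{34\cE}$ representatives in $\cO_2$ in the same way as for $\cO_1$. Each has $\|Ho\|_f\le2C_1\sqrt J$. A union bound using A3, together with \eqref{eq:key2}, gives
\[
\sup_{o\in\cO_2}|\ip{H\xi}o|\le C\sqrt{\cE J}+16\rho\|H\xi\|_\star\le C(\sqrt\eta+1/\sqrt L)J<c_1J/5 ,
\]
except with probability $2e^{-\cE}+\eps^2$.

The total failure probability is at most $2\eps^2+e^{-3D}$. On the remaining event, undoing the contamination shows that $\beta\in\cC$. The checks on the residual hold strictly, so $\cC$ contains a neighborhood of $\beta$ in $\Theta_s$. Hence $\Pi(\cC)>0$.

\medskip\noindent
\textbf{Step 4: no distant coefficient passes.}
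Work on the event of Step 3. Suppose that $b\in\cC$ and $\|b-\beta\|\ge\delta$. Let $X'$ and $e'$ be the repaired design and residual for $b$, with $X'=X$ under response contamination. The repaired data and the clean data agree outside a set $S$ of at most $2k$ rows. Put
\[
\theta=\frac{b-\beta}{\|b-\beta\|},\qquad\mu=\frac{\delta}{\|b-\beta\|}\le1,\qquad z=\delta X\theta,\qquad z'=\delta X'\theta .
\]
The vector $o=z-\mu(\xi-e')$ is supported on $S$. By \eqref{eq:filter}, \eqref{eq:design} and the triangle inequality, $o\in\cO_1$. Under row contamination, $z-z'\in\cO_2$ for the same reason. Under response contamination, $z-z'=0$. In both cases,
\[
c_1J\le\ip{Hz}z=\ip{Hz}o+\mu\ip z{H\xi}-\mu\ip{z'}{He'}-\mu\ip{z-z'}{He'}\le\tfrac45c_1J .
\]
This contradiction proves the theorem. \hfill$\Box$

\medskip\noindent
\textbf{The convex program of Section \ref{sec:comp}.}
Let $o_0$ be the true contamination, with support $S$, and let $(b,\hat o)$ be a minimizer with residual $e'$. Suppose that $\|b-\beta\|\ge\delta$, and define $z$ and $\mu$ as in Step 4. Then $o=z-\mu(\xi-e')$ equals $\mu(o_0-\hat o)$. By \eqref{eq:lev}, $\|o\|_\star\le3\sigma\tau$. Since $\|\hat o\|_1\le\|o_0\|_1$, we also have $\|o\|_1\le2\|o_S\|_1\le6\sqrt k\,\sigma\tau$.

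For any $v$, separating its $4k$ largest entries now gives $|\ip vo|\le6\sigma\tau\|v\|_\star$. So \eqref{eq:key} and \eqref{eq:conc} prove \eqref{eq:small} with $\cO_1$ replaced by the set of all $o$ that obey these two norm bounds and $\|Ho\|_\gamma\le3C_1\sqrt J$. Step 4 then gives a contradiction.

\subsection{Proof of Theorem \ref{thm:unit}}\label{sec:unit}

Put $\alpha=d-1/2\in(0,1)$. We have $u(\omega)\asymp1-\phi+|\omega|$. Every fixed power of $u$ therefore varies by a bounded factor on each bin, and its bin averages are moderate uniformly in $\phi$. So Lemmas \ref{lem:growth} and \ref{lem:frame} apply to \eqref{eq:runit}.

\medskip\noindent
\textbf{Lower bound.}
For dyadic $m$ with $2\le m\le2/(1-\phi)$, define the patch $\psi_m(t)=m^{\alpha-1}\chi(t/m)$, with $\chi$ as in Section \ref{sec:filter}. Then $|\hat\psi_m(\omega)|\le Cm^\alpha(1+m|\omega|)^{-3}$. Also, $|\hat\psi_m(\omega)|\ge cm^\alpha$ when $m|\omega|\le1$, and $|\hat\psi_2|$ is a positive constant. Consequently,
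\[
w:=\sum_m|\hat\psi_m|^2\asymp u^{-2\alpha},\qquad\|\psi_m\|_{1/f}^2\le Cm^{2\alpha-2d-1}=Cm^{-2}.
\]
In particular, $\|\psi_m\|_0\|\psi_m\|_{1/f}\le C$.

Repeat Supplement \ref{sec:lower} with
\[
\nu=\frac{n\eps^2}{D\log n},\qquad N=\Sigma+\nu T(w),\qquad a=\nu T(w)N^{-1}q .
\]
The bound \eqref{eq:logdet} and the information bound are unchanged. To conceal $a$, write $T(w)=\sum_{m,t}\psi_{m,t}\psi_{m,t}^T$, where $\psi_{m,t}$ are the restrictions of the translates of $\psi_m$. At most $Cn\log n$ of them are nonzero. Thus $a=\sum_{m,t}c_{m,t}\psi_{m,t}$ with $c_{m,t}=\nu\ip{\psi_{m,t}}{N^{-1}q}$, and
\[
E\sum_{m,t}c_{m,t}^2\le\nu E\,q^TN^{-1}q\le\nu\cL .
\]
By Proposition \ref{prop:hide}, the expected number of changes is at most $C\sqrt{n\nu\cL\log n}=Ck\sqrt{\cL/D}$. The proof concludes as before.

\medskip\noindent
\textbf{Upper bound.}
Take $\nu=n\eps^2\log^4n/D$, and choose $\delta$ with $\cJ(\delta)=J$. For $1\le m\le n/2<t\le n$, let $(\nabla_me)_t=e_t-\phi^me_{t-m}$, and let the other coordinates be zero. Define
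\[
B=\sum_{m\le n/2}m^{-1-\alpha}\nabla_m .
\]
The transfer function of $B$ has modulus $\asymp u^\alpha$. The upper bound follows from $|1-\phi^me^{im\omega}|\le\min(2,mu)$. For the lower bound, all terms have nonnegative real part, and
\[
1-\phi^m\cos m\omega\ge\tfrac12|1-\phi^me^{im\omega}|^2\ge c(mu)^2\qquad\text{for }m\le\max(1,c/u).
\]

Use the window $\chi(2\cdot{}-1)$, supported in $(1/2,1)$, and set
\[
H=B^TH_0B,\qquad H_0=\Phi\diag(h_j)\Phi^*,\qquad h_j=\{(f_j+\gamma_j)u_j^{2\alpha}+\nu\}^{-1}.
\]
Apply Lemma \ref{lem:frame} to the filtered spectra. Facts (i) and (ii) of Step 1 continue to hold, and each coordinate of $H_0Bz_\theta$ has variance at most $CJ/(n\nu)$.

In the filter and in Supplement \ref{sec:upper}, replace $\|\cdot\|_\star$ by the seminorm
\[
\|e\|_\dagger=\max_{m\le n/2}m^{-\alpha}\|\nabla_me\|_\infty,
\]
and replace $\sigma\tau$ by $C\sqrt{\log n}$. Three estimates in that proof used the particular form of the norm. We verify each of them.

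First, $\int\min(2,mu)^2u^{-2d}\le Cm^{2\alpha}$. By A3 and a union bound, $\|\xi\|_\dagger<C\sqrt{\log n}$ except with probability $1/n\le\eps$.

Second, \eqref{eq:Qvar} is replaced by a bound on the $Q$-variance of $(\nabla_m\zeta')_t$. Since $\min(2,mu)^2u^{-2\alpha}\le4m^{2\alpha}$, this variance is at most
\[
\frac{CR^2}n\sum_j\min(2,mu_j)^2\{f_j+\nu u_j^{-2\alpha}\min(1,r_j)\}\le CR^2m^{2\alpha}(1+\nu J/n).
\]
Here $\nu J/n=L\eps^2\log^4n\le1$. Thus \eqref{eq:ball} holds with $\rho=CR\sqrt{\log n}$.

Third, if $a$ is $4k$-sparse, then $\nabla_ma$ is $8k$-sparse. Hence $\|Ba\|_1\le8k\|a\|_\dagger\sum_{m\le n/2}m^{-1}$. Taking the supremum over all such $a$ with $\|a\|_\dagger\le CR\sqrt{\log n}$, we obtain
\[
E\sup_a|\ip{Hz_\theta}a|\le CRk(\log n)^{3/2}E\|H_0Bz_\theta\|_\infty\le CRk\log^2n\,\sqrt{J/(n\nu)}=CR\sqrt{DJ}.
\]
This is the estimate on the differences $o-o_w$ that is needed for \eqref{eq:small}. The rest of Steps 2--4 is valid for any seminorm. \hfill$\Box$

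\subsection{Proof of Corollary \ref{cor:frac}}

With $\omega=(|j|+1)/n$, we have $f_j\asymp\omega^{-2d}$ and $g_j\asymp\omega^{-2d_x}$. Choose $\delta$ so that $\sum_{|j|\ge D}r_j=D$. The $r_j$ are comparable within each dyadic block of indices, so $r_j\le C$ for $|j|\ge D$. Hence $\cJ(\delta)\asymp D$, and Lemma \ref{lem:growth} gives $\delta\asymp\delta_*(\eps)$. Summing over dyadic blocks,
\[
\delta_*(\eps)^{-2}\asymp\sum_{\substack{\omega\text{ dyadic}\\ \lambda\le\omega\le1}}\min\Big(\frac{\omega^{1-2\Delta}}{\lambda},\frac{\omega^{1-2d_x}}{\eps^2}\Big).
\]
Both exponents are nonzero, so the sum is comparable to its largest term. Therefore
\[
\delta_*(\eps)\asymp\min_{\lambda\le\omega\le1}\max\big(\sqrt\lambda\,\omega^{\Delta-1/2},\ \eps\,\omega^{d_x-1/2}\big).
\]
If the two exponents have the same sign, the minimum is attained at a common endpoint. Otherwise, it is the largest of three numbers: the two separate minima over $[\lambda,1]$, and the value at the crossing point $\omega^d=\sqrt\lambda/\eps$. This last value is $\lambda^{\kappa/2}\eps^{1-\kappa}$, which proves the first formula.

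For $\delta_\dagger$, the same argument applies with $\eps\omega^\Delta$ as the second function. When $0<\Delta<1/2$, the crossing point is $\omega=\lambda/\eps^2$ and the value there is $\lambda^\Delta\eps^{1-2\Delta}$. \hfill$\Box$

\end{document}
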